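\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\tn}[1]{{|\kern-0.25ex|\kern-0.25ex| #1 |\kern-0.25ex|\kern-0.25ex|}}

\begin{document}

\begin{frontmatter}

\title{Non-existence of finite-letter characterizations for almost every Markoff channel with weak memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite-state channels with positive transition probabilities and no feedback, on any input, output and state alphabets with at least two letters each. We prove that almost every discrete memoryless channel, viewed as a finite-state channel which ignores its previous state, has a neighbourhood in the space of all finite-state channels on which capacity is real analytic but nowhere differentially algebraic. It follows that for almost every channel in this neighbourhood, no finite-letter characterization with fixed finite alphabets and computable coefficients gives the capacity, even if the characterization is chosen for that channel alone. The exceptional channels form a dense subset of Hausdorff codimension one. The same holds within the class of Markoff fading channels, around almost every memoryless channel, when the fading is sufficiently shallow or sufficiently fast.
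\end{abstract}

\end{frontmatter}

\section{Introduction}

Agarwal \cite{Ag} formalized the usual kind of capacity formula as a \emph{finite-letter characterization} (FLC): an optimization of conditional mutual informations of finitely many random variables, on fixed finite alphabets, under polynomial constraints. Using an undecidability theorem of Elkouss and P\'erez-Garc\'ia \cite{EG}, he exhibited a family of channels with $62$ states whose capacity has no FLC. He speculated that the same is true of indecomposable channels, and asked which sets of Markoff channels do have one.

Further impossibility theorems have since been proved, for finite-state channels \cite{BSP} and for memoryless networks (see \cite{Wy} and its references). These theorems, like that of \cite{Ag}, construct special channels on which a proposed formula or algorithm fails. They leave open the possibility that such channels are exceptional, and that an ordinary channel, or at least one with very little memory, has a formula. Uncomputability cannot decide this, because the capacity of a channel with positive transition probabilities can be approximated to any accuracy by the bounds in \cite[Section 4.6]{Ga}.

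We prove that among channels with weak memory it is the existence of a formula which is exceptional. Fix any alphabets with at least two letters each. We define \emph{regular memoryless points} of the space of positive finite-state channels; almost every discrete memoryless channel (DMC) gives such points. We find an open set $\mathbb U$ containing all of them, with the following properties.
\begin{itemize}
\item Capacity is real analytic on $\mathbb U$, but is not differentially algebraic on any ball in $\mathbb U$.
\item For almost every channel in $\mathbb U$, \emph{no} FLC gives the capacity of that one channel. The exceptions are dense in $\mathbb U$ and have Hausdorff codimension exactly one.
\item No single FLC gives the capacities of all rational channels in a ball in $\mathbb U$, however small the ball.
\end{itemize}
All these channels are indecomposable. The same statements hold within the class of Markoff fading channels. As a consequence, almost every fading channel, with no assumption on the strength of its memory, has no FLC after sufficiently deep interleaving.

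The main difficulty is that the optimal input of a general channel is unknown, so there is no expression for capacity to examine. We overcome this by proving that capacity is analytic near every regular memoryless point. Analytic continuation then carries any formula valid on a set of positive measure to a family on which capacity can be computed, and there it is refuted. Analyticity was known for the entropy rate of a hidden Markoff chain \cite{HM}, and so for the information rate of a fixed positive Markoff input. It does not follow for a supremum over inputs of unbounded memory. The closest perturbative results on capacity that we know are the high-noise expansions of Pfister \cite{Pf} and the theorem of Zhang, Chen and Wang \cite{ZCW}. The latter shows, under a surjectivity condition, that feedback does not help nearly memoryless channels whose state is the previous output.

Section \ref{defs} contains the definitions. Section \ref{DA} shows that an FLC is locally differentially algebraic away from a small set. Section \ref{AN} proves analyticity, and Section \ref{NE} proves non-existence. One computation, for Gilbert's burst-noise channel, is placed in \ref{app}.

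\section{FLCs and Markoff channels with weak memory}\label{defs}

Logarithms are natural. The input, output and state alphabets $\mathbb X,\mathbb Y,\mathbb S$ are finite, with at least two letters each. A channel is a conditional probability $c(y,s'|x,s)$, where $s$ is the previous state and $s'$ the new one. We assume that all its entries are positive and that there is no feedback. The channel is then indecomposable, and for any fixed initial state its capacity is
\begin{equation}\label{cap}
C(c)=\lim_{n\to\infty}\frac1n\max_{P_{X^n}}I(X^n;Y^n);
\end{equation}
see \cite[Sections 4.6 and 5.9]{Ga}. Throughout, $\mathbb D$ is one of two families:
\begin{enumerate}
\item the family of all positive channels on these alphabets;
\item the family of \emph{fading channels} $c(y,s'|x,s)=K(s'|s)W_{s'}(y|x)$, where $K$ and the $W_{s'}$ are positive stochastic matrices.
\end{enumerate}
By omitting one entry of each probability vector, we identify $\mathbb D$ with a convex open subset of some $\mathbb R^d$. ``Almost every'' refers to Lebesgue measure.

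Following \cite{Ag}, an FLC involves finitely many random variables on fixed finite alphabets, with joint distribution $p$, and has two parts.
\begin{enumerate}
\item \emph{Representation:} finitely many linear equalities or inequalities, with computable coefficients, between a rate $R$ and conditional mutual informations of these variables.
\item \emph{Constraints:} finitely many polynomial equations, with real algebraic coefficients, in the entries of $p$ and $c$.
\end{enumerate}
The FLC is \emph{admissible for $c$} if the closure of the set of feasible rates is the capacity region of $c$. It is admissible for a set of channels if it is admissible for each of them. Its \emph{value} $F(c)$ is the supremum of the feasible rates, when that is a real number. Admissibility for $c$ implies $F(c)=C(c)$. There are only countably many FLCs.

Let $W(y|x)$ be a positive DMC of capacity $C_0$. We call $W$ \emph{regular} if it has an optimal input $P$, with support $\mathbb A$ and output distribution $Q$, such that $|\mathbb A|\ge2$, the rows $W(\cdot|x)$ for $x\in\mathbb A$ are linearly independent, and
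\begin{equation}\label{gap}
\delta(x):=D(W(\cdot|x)\|Q)-C_0<0\qquad(x\notin\mathbb A).
\end{equation}
Optimality gives $\delta=0$ on $\mathbb A$.

Almost every DMC is regular. Indeed, an optimal input of minimal support has independent rows, since moving $P$ along a linear relation changes neither $Q$ nor the mutual information. Its support has at least two letters unless all rows are equal. Finally, $Q$ and $C_0$ are determined by the rows in $\mathbb A$. For fixed $\mathbb A$ and fixed values of these rows, equality in \eqref{gap} confines another row to a level set of a strictly convex function, which is a null set.

A \emph{regular memoryless point} of $\mathbb D$ is a channel in $\mathbb D$ of the form
\begin{equation}\label{base}
c_0(y,s'|x,s)=W(y|x)\,\big[\Lambda(s'|s)+\rho(s'|x,y)\big],
\end{equation}
where $W$ is regular, $\Lambda\ge0$ has all row sums equal to some $\lambda<1$, and $\rho>0$ has all row sums equal to $1-\lambda$. From input to output, $c_0$ acts as the DMC $W$. Two cases are of particular interest.
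\begin{itemize}
\item $\Lambda=0$. These are the channels which ignore the previous state. Nearby channels forget their state quickly.
\item $c_0=K(s'|s)W(y|x)$, for any positive $K$; take $\rho$ to be a small constant. In nearby channels the state may change slowly, but has a weak effect on the output.
\end{itemize}
For fixed $W$, the channels \eqref{base} form a convex set.

\section{Differential algebraicity of the value of an FLC}\label{DA}

Let $f$ be real analytic on a connected open set. It is \emph{differentially algebraic} if $f$ and all its partial derivatives generate a field of finite transcendence degree over $\mathbb R$. Equivalently, for some $N$, any $N$ of these derivatives satisfy a non-zero polynomial relation with constant coefficients. We use three immediate properties.
\begin{enumerate}
\item[(D1)] If $f$ is differentially algebraic on one ball, it is so on its whole connected domain, because the relations persist by the identity theorem.
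\item[(D2)] Substituting a polynomial map into $f$ preserves the property. The relations survive the substitution, and the chain rule applies. The map need not be open.
\item[(D3)] Rational functions and the logarithm are differentially algebraic, and sums and products preserve the property.
\end{enumerate}
Call a subset of $\mathbb R^d$ \emph{thin} if it lies in a countable union of $C^1$ manifolds of dimension less than $d$. A thin set has measure zero and Hausdorff dimension at most $d-1$.

A function is \emph{definable} if its graph is described by a first-order formula in the ordered real field with the exponential function, real constants being allowed. The value of an FLC is a definable partial function on $\mathbb D$. We use the following consequence of Wilkie's theorem \cite{Wi}, the piecewise implicit definition theorem of Jones and Wilkie \cite{JW}, and cell decomposition \cite{vdD}.

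\begin{quote}
Let $F$ be a definable partial function on $\mathbb R^d$. There is a closed thin set outside which every point has a neighbourhood of one of two kinds. Either $F$ is undefined throughout it, or $F$ is the first component of a continuous solution $z(\theta)\in\mathbb R^l$ of equations
\[
p_j(\theta,z,e^{\theta},e^{z})=0\qquad(1\le j\le l).
\]
Here the $p_j$ are real polynomials, exponentials are taken coordinatewise, and the Jacobian with respect to $z$ is non-singular along the solution.
\end{quote}

\begin{lem}\label{coincide}
Let $f$ be real analytic on an open set $\Omega\subset\mathbb R^d$, and suppose that it is not differentially algebraic on any ball. For every definable partial function $F$, the set $\{\theta\in\Omega:F(\theta)=f(\theta)\}$ is thin and nowhere dense.
\end{lem}

\begin{proof}
Remove the closed thin set above, and cover the rest of $\Omega$ by countably many balls of the two kinds. On a ball of the second kind, $z$ is analytic by the implicit function theorem. Differentiating the equations and applying Cramer's rule shows that the finitely generated field $\mathbb R(\theta,z,e^\theta,e^z)$ is closed under partial derivatives. So $F$ is differentially algebraic on the ball, and $F-f$ is analytic and not identically zero. Its zero set is nowhere dense. It is also thin, since at each zero some derivative of $F-f$, of order zero or more, vanishes and has non-zero gradient.
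\end{proof}

\section{Analyticity of capacity near a memoryless channel}\label{AN}

The optimal input of length $n$ solves a system of Kuhn--Tucker equations. At a memoryless channel the linearized system is an $n$-fold tensor power, and the supremum norm of its inverse grows exponentially with $n$. A direct use of the implicit function theorem therefore gives neighbourhoods which shrink to a point. Instead, we construct the optimal input one letter at a time, and change the norms after each letter.

Call a norm on the complex functions on a finite set \emph{good} if $\|1\|=1$ and $\|fg\|\le\|f\|\|g\|$. A good norm dominates the supremum norm, because $\max|f|=\lim_j\|f^j\|^{1/j}$. If $\|f\|\le1/2$, power series show that $(1+f)^{-1}-1$ and $\log(1+f)$ have norm at most $2\|f\|$.

Tensor products carry the projective norm
\[
\|f\|=\inf\Big\{\sum_i\|u_i\|\|v_i\|:\ f=\sum_iu_i\otimes v_i\Big\}.
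\]
Tensor products of good norms are good. Tensor products of contractions, meaning linear maps of norm at most one, are contractions.

The next lemma combines the familiar device of taking a supremum over a bounded semigroup \cite{RS} with a rescaling of the non-constant part of a function.

\begin{lem}\label{renorm}
Let $\mathcal A,\mathcal B,\mathcal C$ be spaces of functions on finite sets, with good norms $\|\cdot\|'$, and let $r\ge1$. Let
\[
U:\mathcal A\to\mathcal B,\quad V:\mathcal B\to\mathcal C,\quad L:\mathcal C\to\mathcal A,\quad E:\mathcal A\to\mathcal A
\]
be linear maps which send $1$ to $1$ and have norm at most $r^{1/5}$. Suppose that $LVU$ is the identity and that the range of $E$ consists of constants. Then the three spaces have good norms $\|\cdot\|$ for which $U,V,L,E$ are contractions and
\begin{equation}\label{compare}
r\inf_{z\in\mathbb C}\|f-z\|'\le\|f\|\le r^2\|f\|'.
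\end{equation}
\end{lem}

\begin{proof}
Let $N(f)=\sup_T\|Tf\|'$, where $T$ ranges over all compositions of the four maps which can be applied to $f$, including the identity. Since $LVU$ is the identity, a composition of $U,V,L$ reduces to one of length at most four. After the first application of $E$ the function is constant, and later maps do not change its norm. Therefore
\[
\|f\|'\le N(f)\le r\|f\|',\qquad N(Tf)\le N(f),\qquad N(fg)\le rN(f)N(g).
\]
Define
\[
\|f\|=\inf_{z\in\mathbb C}\big(|z|+rN(f-z)\big).
\]
This is a norm which dominates $\|\cdot\|'$, satisfies \eqref{compare}, and has $\|1\|=1$. Each of the four maps is a contraction, because $Tf-z=T(f-z)$. If $f=z+f_0$ and $g=w+g_0$, then
\begin{align*}
\|fg\|&\le|zw|+r\big(|z|N(g_0)+|w|N(f_0)+rN(f_0)N(g_0)\big)\\
&=\big(|z|+rN(f_0)\big)\big(|w|+rN(g_0)\big).
\end{align*}
Taking infima shows that the norm is good.
\end{proof}

\begin{thm}\label{analytic}
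Let $c_0$ be a regular memoryless point, and let $\mathbb A$ be the support of its optimal input. On some neighbourhood of $c_0$ in the space of all positive channels, capacity is real analytic and is unchanged when the input alphabet is restricted to $\mathbb A$.
\end{thm}

\begin{proof}
Use the notation of \eqref{gap} and \eqref{base}. Write $c=c_0+b$, where $b$ is complex, $\sum_{y,s'}b(y,s'|x,s)=0$ for all $x,s$, and $\max|b|<\eta$. We take $\eta$ small enough that real $b$ give positive channels, and decrease it finitely many times below. Neither $\eta$ nor any constant implied by $O(\cdot)$ depends on $n$ or $b$.

\medskip
\emph{Step 1: the objects of the induction.}
Fix an initial state. For $x\in\mathbb X^n$ and $y\in\mathbb Y^n$, let $w_n(s)$ be the probability, given input $x$, of output $y$ and final state $s$. This is a polynomial in $c$, so it is defined for complex $b$. Put
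\[
W_n(y|x)=\sum_sw_n(s),\qquad \pi_n(s)=w_n(s)/W_n(y|x).
\]
We have $\sum_{y_n}W_n=W_{n-1}$ and $\sum_s\pi_n(s)=1$.

Let $\mathcal A_n,\mathcal B_n,\mathcal C_n$ be the spaces of functions on $\mathbb A^n,\mathbb Y^n,\mathbb X^n$. We shall construct a complex measure $P_n$ on $\mathbb A^n$, not normalized. Put $Q_n(y)=\sum_xP_n(x)W_n(y|x)$ and $m_n=\sum_xP_n(x)$, and define
\begin{align*}
(U_ng)(y)&=\frac1{Q_n(y)}\sum_{x\in\mathbb A^n}P_n(x)W_n(y|x)g(x),\\
(V_n\psi)(x)&=\sum_yW_n(y|x)\psi(y),\qquad
E_ng=\frac1{m_n}\sum_{x\in\mathbb A^n}P_n(x)g(x).
\end{align*}
Let $J_ng$ be the restriction of $V_nU_ng$ to $\mathbb A^n$, and put $L_nf=J_n^{-1}(f|_{\mathbb A^n})$. Whenever they are defined, $U_n,V_n,L_n,E_n$ send $1$ to $1$, and $L_nV_nU_n$ is the identity.

Given good norms on the three spaces, define a good norm on functions $\gamma(x,y)$ by
\[
\tn{\gamma}=\max\Big\{\|\gamma\|_{\mathcal C_n\otimes\mathcal B_n},\ \big\|\gamma|_{\mathbb A^n\times\mathbb Y^n}\big\|_{\mathcal A_n\otimes\mathcal B_n}\Big\}.
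\]

A subscript $*$ denotes the same objects for one use of the DMC $W$ with input $P$. The matrix of $J_*$ has entries $\sum_yW(y|x)W(y|x')P(x')/Q(y)$. It is a Gram matrix of independent rows times a positive diagonal matrix, and so is invertible. Apply Lemma \ref{renorm} to the supremum norms, with a sufficiently large constant. This gives good one-letter norms, fixed from now on, for which $U_*,V_*,L_*,E_*$ are contractions.

Let $\kappa=\sum_{s'}\tn{\rho(s'|\cdot,\cdot)}_*$. Since $\lambda<1$, we can fix $r>1$ and $\Pi\ge1$ with
\begin{equation}\label{choice}
r^4(\lambda\Pi+\kappa+1)\le\Pi.
\end{equation}
We prove by induction that there are $P_n$ and good norms on $\mathcal A_n,\mathcal B_n,\mathcal C_n$ such that:
\begin{enumerate}
\item[(H1)] $W_n,Q_n,m_n$ have no zeros, $J_n$ is invertible, and $P_n$ is holomorphic in $b$ and positive for real $b$;
\item[(H2)] $U_n,V_n,L_n,E_n$ are contractions;
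\item[(H3)] $\sum_s\tn{\pi_n(s)}\le\Pi$.
\end{enumerate}
The norms may depend on $b$ in any manner. For $n=0$, all spaces are $\mathbb C$ and $P_0=1$.

Suppose (H1)--(H3) hold for $n-1$. Give $\mathcal A_n=\mathcal A_{n-1}\otimes\mathcal A_*$ the tensor norm $\|\cdot\|'$, and likewise $\mathcal B_n$ and $\mathcal C_n$. Put
\[
P'=P_{n-1}\otimes P,\quad W'=W_{n-1}\otimes W,\quad Q'=Q_{n-1}\otimes Q,\quad U'=U_{n-1}\otimes U_*,
\]
and define $V',L',E',J'$ in the same way. Then $U',V',L',E'$ are contractions, $L'V'U'$ is the identity, and $L'f=(J')^{-1}(f|_{\mathbb A^n})$. Until the norms are changed in Step 4, all estimates are in the primed norms.

\medskip
\emph{Step 2: the new channel letter.}
Put $\tilde b(s,s')=b(y_n,s'|x_n,s)/W(y_n|x_n)$ and $\beta=\sum_{s,s'}\pi_{n-1}(s)\tilde b(s,s')$. From \eqref{base},
\begin{align*}
W_n&=W'(1+\beta),\\
\pi_n(s')&=\frac{\rho(s'|x_n,y_n)+\sum_s\pi_{n-1}(s)\big(\Lambda(s'|s)+\tilde b(s,s')\big)}{1+\beta}.
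\end{align*}
By (H3), $\tn{\beta}'=O(\eta)$. Thus $W_n$ has no zeros, and
\begin{equation}\label{filter}
\sum_{s'}\tn{\pi_n(s')}'\le\lambda\Pi+\kappa+O(\eta)\le\lambda\Pi+\kappa+1.
\end{equation}

For a function $\gamma(x,y)$, let $U'[\gamma]$ and $V'[\gamma]$ be the operators obtained by inserting the factor $\gamma(x,y)$ in the sums which define $U'$ and $V'$. If $\gamma=u(x)v(y)$, then
\[
U'[\gamma]g=v\,U'(ug),\qquad V'[\gamma]\psi=u\,V'(v\psi).
\]
By the definition of the projective norm, both operators have norm at most $\tn{\gamma}'$ for every $\gamma$. In particular,
\[
\widetilde U:=U'[1+\beta]=U'+O(\eta),\qquad V_n=V'[1+\beta]=V'+O(\eta).
\]

\medskip
\emph{Step 3: the new input measure.}
We seek $P_n=P'(1+g)$ with $g\in\mathcal A_n$ small. Its output measure is $Q_n=Q'\,\widetilde U(1+g)$. Let $\iota=\log\big(W(y_n|x_n)/Q(y_n)\big)$, and define
\[
\Phi(g)=V'\big[\beta\iota+(1+\beta)\log(1+\beta)\big]1-V_n\log\widetilde U(1+g)\in\mathcal C_n.
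\]
Step 5 will show that the Kuhn--Tucker equalities hold if $\Phi(g)$ vanishes on $\mathbb A^n$. This vanishing is equivalent to $g$ being a fixed point of $\Theta(g)=g+L'\Phi(g)$.

For small $\|g\|'$ we have $\widetilde U(1+g)=1+O(\eta+\|g\|')$, so $\Phi(g)=O(\eta+\|g\|')$. The derivative of $\Theta$ at $g$ is
\[
u\longmapsto u-L'V_n\bigg(\frac{\widetilde Uu}{\widetilde U(1+g)}\bigg).
\]
Its norm is $O(\eta+\|g\|')$, because $L'V'U'$ is the identity. Hence, for small $\eta$, $\Theta$ maps a closed ball of small fixed radius into itself, with Lipschitz constant at most $1/2$. Its iterates from $0$ converge to a fixed point $g_n=O(\eta)$. Put
\[
P_n=P'(1+g_n),\qquad \varphi_n=\Phi(g_n).
\]
Then
\begin{equation}\label{phi}
\varphi_n=0\ \text{ on }\mathbb A^n,\qquad\|\varphi_n\|'=O(\eta).
\end{equation}

The formula for $\Theta$ does not involve the norms. Each iterate is holomorphic in $b$, and is real for real $b$. Since good norms dominate the supremum norm, the iterates converge uniformly in $b$. So $P_n$ is holomorphic, and is positive for real $b$. Also $Q_n$ has no zeros, and
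\begin{equation}\label{mass}
m_n/m_{n-1}=1+E'g_n,\qquad|E'g_n|\le1/2.
\end{equation}

\medskip
\emph{Step 4: the new norms.}
We have
\[
U_nu=\frac{\widetilde U((1+g_n)u)}{\widetilde U(1+g_n)},\qquad E_nu=\frac{E'((1+g_n)u)}{1+E'g_n}.
\]
Thus $U_n=U'+O(\eta)$ and $E_n=E'+O(\eta)$. The operator $(J')^{-1}J_n=L'V_nU_n$ differs from the identity by $O(\eta)$. So $J_n$ is invertible, and $L_n=(L'V_nU_n)^{-1}L'=L'+O(\eta)$. This proves (H1).

The four operators have norm at most $1+O(\eta)\le r^{1/5}$. Lemma \ref{renorm} supplies good norms satisfying (H2). By \eqref{compare}, $\tn{\gamma}\le r^4\tn{\gamma}'$, so \eqref{filter} and \eqref{choice} give (H3). The induction is complete.

\medskip
\emph{Step 5: optimality.}
Let $b$ be real. We have
\[
\frac{W_n}{Q_n}=\frac{W_{n-1}}{Q_{n-1}}\cdot\frac{e^{\iota}(1+\beta)}{\widetilde U(1+g_n)}.
\]
Take logarithms and average with respect to $W_n(\cdot|x)$. Since $\sum_{y_n}W_n=W_{n-1}$ and $V'[\iota]1=C_0+\delta(x_n)$, induction gives, for every $x\in\mathbb X^n$,
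\begin{equation}\label{KT}
D\Big(W_n(\cdot|x)\,\Big\|\,\frac{Q_n}{m_n}\Big)=nC_0+\log m_n+\sum_{j=1}^n\big(\delta(x_j)+\varphi_j(x^j)\big).
\end{equation}
The sum vanishes on $\mathbb A^n$. We show that it is non-positive elsewhere.

For $f\in\mathcal C_j$ and $0\le k\le j$, let $\operatorname{var}_kf$ be the largest value of $|f(x)-f(\bar x)|$ over words which agree in their last $k$ letters. We claim that
\begin{equation}\label{var}
\operatorname{var}_kf\le2r^{-k}\|f\|.
\end{equation}
This is clear for $k=0$. Fixing the last letter is a contraction from $(\mathcal C_j,\|\cdot\|')$ to $\mathcal C_{j-1}$. So induction on $k$ gives $\operatorname{var}_kf\le2r^{1-k}\|f-z\|'$ for every constant $z$, and the first inequality of \eqref{compare} proves \eqref{var}.

Suppose that the last letter of $x^j$ outside $\mathbb A$ is at position $j-k$. Then $x^j$ agrees in its last $k$ letters with a word in $\mathbb A^j$. By \eqref{phi}, \eqref{compare} and \eqref{var}, $|\varphi_j(x^j)|=O(\eta)r^{-k}$. Charge this term to position $j-k$. Each position carrying a letter outside $\mathbb A$ receives a total charge $O(\eta)\sum_kr^{-k}=O(\eta)$. For small $\eta$ this is less than $\min_{a\notin\mathbb A}|\delta(a)|$. So the sum in \eqref{KT} is non-positive.

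These are the Kuhn--Tucker conditions \cite[Theorem 4.5.1]{Ga}. Therefore $P_n/m_n$, which is supported on $\mathbb A^n$, is an optimal input, and
\[
\frac1n\max I(X^n;Y^n)=C_0+\frac1n\sum_{j=1}^n\log\frac{m_j}{m_{j-1}}.
\]
By \eqref{mass}, the right side, with principal logarithms, is holomorphic for $\max|b|<\eta$ and bounded independently of $n$. By Montel's theorem a subsequence converges to a holomorphic function. By \eqref{cap}, this function equals $C(c_0+b)$ for real $b$.
\end{proof}

\section{Non-existence of an admissible FLC for almost every channel with weak memory}\label{NE}

To continue capacity analytically, we need paths of regular DMCs along which no input drops out of use.

\begin{lem}\label{path}
Let $2\le k\le|\mathbb Y|$. Let $\mathbb W$ be the set of positive $k\times|\mathbb Y|$ stochastic matrices of rank $k$ which have an optimal input of full support. Any two elements of $\mathbb W$ are joined by a path in $\mathbb W$, possibly after exchanging two rows of one of them.
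\end{lem}

\begin{proof}
By the Kuhn--Tucker conditions, a positive stochastic matrix of rank $k$ belongs to $\mathbb W$ exactly when its rows have equal divergence from a strictly positive convex combination $Q$ of them. Write the rows as $Q+v_x$. Then $v_1,\dots,v_{k-1}$ are independent vectors with coordinate sum zero, and $v_k=-\sum_{x<k}a_xv_x$ with all $a_x>0$.

Let $\mathbb M$ be the set of all such data $(Q,v_1,\dots,v_{k-1},a)$, with $Q$ a positive distribution, and with no requirement on $Q+v_x$. The divergence $D(Q+tv_x\|Q)$ increases strictly from zero as $t$ increases from zero. So, for each point of $\mathbb M$ and all small $\tau>0$, there are unique $t_x>0$ such that $Q+t_xv_x$ is positive and has divergence $\tau$ from $Q$. These rows form an element of $\mathbb W$, depending continuously on the data and on $\tau$.

Along a path in $\mathbb M$, one small value of $\tau$ works throughout, by compactness. If an endpoint comes from an element of $\mathbb W$, increasing $\tau$ to the capacity of that element recovers it. So it suffices to find a path in $\mathbb M$.

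The parameters $Q$ and $a$ range over convex sets. The set of independent $(k-1)$-tuples in a space of dimension $|\mathbb Y|-1$ is path connected when $k<|\mathbb Y|$. When $k=|\mathbb Y|$ it has two components, distinguished by the sign of $\det(v_1,\dots,v_{k-1},Q)$. For an element of $\mathbb W$ this is the sign of its determinant, which an exchange of two rows reverses.
\end{proof}

The paths will end at a channel with additive noise. Let $k\ge2$, let $K$ be a positive stochastic matrix on $\mathbb S$, and let $\nu=(\nu_s)_{s\in\mathbb S}$ be distributions on $\mathbb Z_k$. Run the stationary chain $K$, and emit a symbol with distribution $\nu_s$ at each visit to $s$. Let $h(K,\nu)$ be the entropy rate of the emitted process. The following lemma is proved in \ref{app}.

\begin{lem}\label{seed}
The function $h$ is analytic on the set of positive $(K,\nu)$, and is not differentially algebraic on any ball in this set.
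\end{lem}

\begin{thm}\label{main}
Let $|\mathbb X|,|\mathbb Y|,|\mathbb S|\ge2$. Let $\mathbb D\subset\mathbb R^d$ be the family of all positive channels, or the family of positive fading channels. There is an open set $\mathbb U\subset\mathbb D$, containing every regular memoryless point of $\mathbb D$, with the following properties.
\begin{enumerate}
\item[(a)] Capacity is real analytic on $\mathbb U$, and is not differentially algebraic on any ball in $\mathbb U$.
\item[(b)] Every definable function, and in particular the value of every FLC, agrees with capacity only on a thin, nowhere dense subset of $\mathbb U$. So no FLC is admissible for all rational channels in a ball in $\mathbb U$.
\item[(c)] The set $\mathbb F$ of channels in $\mathbb U$ for which some FLC is admissible is thin, and so has measure zero. It is dense in $\mathbb U$ and has Hausdorff dimension exactly $d-1$.
\end{enumerate}
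\end{thm}

\begin{proof}
Around each regular memoryless point choose a ball in $\mathbb D$ on which the conclusions of Theorem \ref{analytic} hold. Let $\mathbb U$ be the union of these balls.

(a) Suppose that $C$ is differentially algebraic on some ball in $\mathbb U$. By (D1), it is so near a regular memoryless point $c_0$. Near $c_0$, capacity is unchanged by restricting the inputs to $\mathbb A$. Fix the parameters belonging to the other inputs. By (D2), capacity in the corresponding family with input alphabet $\mathbb A$ is differentially algebraic near the restriction of $c_0$. We may therefore assume that $\mathbb X=\mathbb A=\mathbb Z_k$, where $2\le k\le|\mathbb Y|$, and that the DMC $W$ of $c_0$ lies in $\mathbb W$.

Choose a surjection $y\mapsto\bar y$ from $\mathbb Y$ onto $\mathbb Z_k$, and let $n_y$ be the size of the fibre containing $y$. Consider the channels
\begin{equation}\label{additive}
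c_{K,\nu}(y,s'|x,s)=K(s'|s)\,\frac{\nu_{s'}(\bar y-x)}{n_y}.
\end{equation}
For positive $(K,\nu)$, these belong to both families. The sequence $\bar Y^n$ is a sufficient statistic, and is the sum of the input and an independent noise process. Hence uniform inputs are optimal, and
\begin{equation}\label{addcap}
C(c_{K,\nu})=\log k-h(K,\nu).
\end{equation}
Let $\nu^*$ be the average of the uniform distribution on $\mathbb Z_k$ and the point mass at $0$. The DMC $W^*(y|x)=\nu^*(\bar y-x)/n_y$ belongs to $\mathbb W$.

Join $c_0$ by a straight segment to $K(s'|s)W(y|x)$. In the fading family take $K$ to be the state matrix of $c_0$; otherwise take any positive $K$. By the convexity noted after \eqref{base}, the segment consists of regular memoryless points of $\mathbb D$. Next use Lemma \ref{path} to move $W$ to $W^*$, having relabelled the inputs at the outset if necessary. This path also consists of regular memoryless points.

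By Theorem \ref{analytic}, every point of the combined path is the centre of a ball on which $C$ is analytic. By (D1), differential algebraicity is a locally constant property along the path. It therefore holds near the endpoint, which is \eqref{additive} with every $\nu_s=\nu^*$. By (D2) and \eqref{addcap}, $h$ is differentially algebraic on a ball of positive parameters. This contradicts Lemma \ref{seed}.

(b) This follows from (a) and Lemma \ref{coincide}.

(c) There are countably many FLCs, so (b) shows that $\mathbb F$ is thin. By (a), $C$ is not constant on any ball in $\mathbb U$. Every such ball therefore contains a point at which $\nabla C\ne0$ and $C$ has a rational value $q$. The level set $\{C=q\}$ is a hypersurface near that point. Constrain two random variables $Z_1,Z_2$ to be the same fair bit, and take the representation
\[
0\le R\le\frac{q}{\log2}\,I(Z_1;Z_2).
\]
This FLC is admissible for the whole level set. Hence $\mathbb F$ contains a piece of a hypersurface in every ball in $\mathbb U$.
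\end{proof}

Using a fading channel only once in every $j$ time steps, as one stream of an interleaver of depth $j$ does, replaces $K$ by $K^j$.

\begin{cor}\label{inter}
For almost every positive fading channel $(K,(W_s))$ there is $j_0$ such that, for every $j\ge j_0$, no FLC is admissible for $(K^j,(W_s))$.
\end{cor}

\begin{proof}
Let $\pi$ be the stationary distribution of $K$. As $j\to\infty$, the channel converges to $\pi(s')W_{s'}(y|x)$. This has the form \eqref{base}, with $\Lambda=0$ and $W=\sum_s\pi(s)W_s$. By Fubini's theorem, $W$ is regular for almost every channel. In that case $(K^j,(W_s))\in\mathbb U$ for all large $j$.

On the affine space of matrices with unit row sums, $K\mapsto K^j$ is a polynomial map. Its derivative at the identity matrix is multiplication by $j$, so its Jacobian determinant is non-zero almost everywhere. Preimages of null sets are therefore null. Discard the preimages of $\mathbb F$ for all $j$.
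\end{proof}

\section{Recapitulation, discussions and research directions}

\subsection{Recapitulation}

Capacity is analytic near every regular memoryless point. An FLC which gave the capacity on a set of positive measure there would make capacity differentially algebraic. That property would propagate along the memoryless channels to channels with additive Markoff noise, where it fails. Since there are countably many FLCs, almost every channel in $\mathbb U$ escapes all of them at once.

\subsection{Discussions and research directions}

\begin{itemize}
\item
It is asked in \cite{Ag} whether the representation may be non-linear, or may use functions other than mutual information. Theorem \ref{main}(b) covers every definable formula. This includes R\'enyi quantities, case distinctions, and nested maxima and minima over distributions on fixed finite alphabets. Almost every channel in $\mathbb U$ escapes any given countable collection of such formulas.

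\item
The theorem says nothing about auxiliary random variables with unbounded alphabets. These are used in the first-order characterizations of Li \cite{Li} and the stationary characterization of Salek and Smith \cite{SS}. The theorem does limit cardinality bounds. Suppose that a characterization is correct on a ball in $\mathbb U$, and becomes definable whenever its alphabets are fixed. Then no finite bound on those alphabets suffices on the ball.

\item
The neighbourhood in Theorem \ref{analytic} depends on the memoryless point and may be small. We have not proved that almost every channel in the whole of $\mathbb D$ lacks an FLC. By (D1), the conclusions extend to any connected open set which meets $\mathbb U$ and on which capacity is analytic. With strong memory the optimal input may exclude some words over the letters that it uses, and the present method does not address that case. Feedback capacity is also not covered.
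\end{itemize}

\appendix

\section{The entropy rate of additive Markoff noise}\label{app}

We prove Lemma \ref{seed} by specializing to Gilbert's burst noise \cite{Gi}, whose entropy rate is an explicit series. That entropy rates of this kind are inherently complicated was suggested by Blackwell \cite{Bl}. The idea of testing differential algebraicity on the field generated by Taylor coefficients is classical; see \cite{RG}.

We use the following theorem of Han and Marcus \cite[Theorem 1.1]{HM}. Let the transition matrix of a finite Markoff chain depend analytically on parameters, and let an output symbol be assigned to each state. Suppose that at some parameter value every column is zero or strictly positive, and that every symbol is assigned to a state whose column is strictly positive. Then the entropy rate of the output is analytic at that parameter value.

\begin{proof}[Proof of Lemma \ref{seed}]
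Apply this theorem to the chain of pairs $(s,z)$, with transition probabilities $K(s'|s)\nu_{s'}(z')$. It shows that $h$ is analytic at every positive $(K,\nu)$. It also gives an analytic extension to a neighbourhood of every boundary point at which $K$ is positive and every symbol is emitted by some state. Suppose that $h$ is differentially algebraic on a ball. By (D1), the same holds on the set of all positive parameters, and for each of these extensions.

Call one state $B$, and let all other states be equally likely copies of a state $G$. For $t,u\in(0,1)$ put
\begin{gather*}
K(G|G)=t,\qquad K(G|B)=ut,\\
\nu_G(0)=1,\qquad\nu_B(0)=t,\qquad\nu_B(z)=\frac{1-t}{k-1}\quad(z\ne0).
\end{gather*}
These are boundary points of the kind just described. By (D2) and (D1), the resulting function $h(t,u)$ is analytic and differentially algebraic on $(0,1)^2$.

A non-zero symbol reveals that the state is $B$. So the numbers of zeros between successive non-zero symbols are independent and identically distributed. Order the states as $G,B$, and put
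\[
M=\begin{pmatrix}1&1-t\\u&1-ut\end{pmatrix}.
\]
The matrix of transitions which emit a zero is $tM$, and the $B$ columns of $M$ and $K$ are equal. The probability of a gap of exactly $j$ zeros is therefore $t^j\ell_j$, where
\[
\ell_j(t,u)=(1-t)\,(M^{j+1})_{BB}.
\]
The mean cycle length $\mu=\sum_j(j+1)t^j\ell_j$ is the reciprocal of the stationary probability of a non-zero symbol, and so is rational in $t,u$. The entropy rate is the entropy of one cycle divided by $\mu$. Hence
\[
f(t,u):=\sum_{j\ge0}t^j\ell_j\log\ell_j=\log(k-1)-\mu h-(\mu-1)\log t.
\]
By (D3), $f$ is differentially algebraic.

Fix $u$, and let $0\le t\le1/4$. The function $\ell_j$ is a sum of $2^j$ products of $j+2$ affine functions of $t$. Each factor takes values in $[\min(u,3/4),1]$ and has slope at most one in absolute value. Thus
\[
\ell_j\le2^j,\qquad|\log\ell_j|=O(j+1),\qquad|\partial_t^p\ell_j|=O((j+1)^p)\,\ell_j,
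\]
with constants depending on $u$ and $p$. The $p$-th derivative of the $j$-th term of $f$ is consequently $O((j+1)^{p+1}2^{-j})$. So $f$ may be differentiated term by term up to $t=0$, any number of times.

At $t=0$, $\ell_j$ is the polynomial
\[
T_j(u)=\tfrac12\big((1+\sqrt u)^{j+1}+(1-\sqrt u)^{j+1}\big).
\]
It follows that
\begin{equation}\label{coeff}
a_j(u):=\frac1{j!}\,\partial_t^jf(0,u)=T_j\log T_j+\sum_{i<j}p_{ij}\log T_i+q_j,
\end{equation}
where $p_{ij}$ and $q_j$ are rational functions of $u$.

For some $N$, any $N$ derivatives of $f$ satisfy a non-zero polynomial relation with constant coefficients. Letting $t\to0$ shows the same for any $N$ of the $a_j$. So the field $\mathbb R(u,a_0,a_1,\dots)$ has finite transcendence degree. By \eqref{coeff} and induction, it contains every $\log T_j$.

These logarithms, for $j\ge1$, are algebraically independent, by the usual monodromy argument. The zeros of $T_j$ are
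\[
-\tan^2\frac{(2l+1)\pi}{2j+2},\qquad0<2l+1<j+1.
\]
The zero closest to the origin is not a zero of any $T_i$ with $i<j$. Continue analytically along a loop which winds once around this zero and around no other zero of $T_1,\dots,T_j$. This fixes the field $\mathbb C(u,\log T_1,\dots,\log T_{j-1})$, and adds a non-zero constant to $\log T_j$. A non-zero polynomial over that field with root $\log T_j$ would thus have infinitely many roots, which is impossible. This proves independence, and contradicts the finite transcendence degree found above.
\end{proof}

\end{document}
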